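# The Solution and Test Error of Adagrad in Gaussian Linear Regression Near the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the many solutions of an underdetermined linear system, gradient descent picks one whose formula and test error are known. We find both for full-batch diagonal Adagrad, to leading order. We assume $n$ samples of $d$ isotropic Gaussian features with $n^{2/5}\le d-n=o(n)$, initialization at zero, and a fixed step size $\eta\le\sqrt\epsilon/10$, where $\epsilon$ is the initial accumulator. The target and the level of Gaussian label noise are arbitrary, subject to a normalization.

Adagrad softly clips the large coefficients of the target at an explicit level, and it interpolates the excess as though it were label noise. It therefore has a double-descent peak even on noiseless data. When the label equals a single feature, its test error reaches order $\sqrt{n\log n}$ at a model size where the error of gradient descent tends to zero. We also show that at every fixed ratio $d/n>1$, small-step Adagrad predicts a sparse target worse than the zero vector does.

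# Chapter 1. Introduction

When a model has more parameters than observations, the optimizer decides which interpolating solution is returned. For gradient descent (GD) on least squares this is the solution of minimum $\ell_2$-norm, and its risk curve is the standard example of double descent [4, 12]. Adagrad [8] builds its preconditioner from its own trajectory, so its limit is a nonlinear function of the data.

Rambidis [16] observed that small-step Adagrad returns *diffuse* solutions, whose coordinates have similar magnitudes. That thesis asks which solution Adagrad reaches and how diffusion affects generalization. We answer both questions for isotropic Gaussian data near the interpolation threshold.

Let $m=d-n$ satisfy $n^{2/5}\le m=o(n)$, and let $\eta\le\sqrt\epsilon/10$ be fixed. In the normalization of Section 4.1, with target $x^*$ and noise variance $\sigma^2$, put

$$\Lambda=\frac nm\sqrt{\frac{\pi\kappa}{2\log(n/m)}},\qquad \omega_j=\frac{x_j^*\,|x_j^*|}{\Lambda+|x_j^*|}.\tag{1.1}$$

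Here $\kappa$ is a mean of the final accumulators, which we show is within $\eta\sqrt\epsilon+3\eta+o(1)$ of $1/4$. The vector $\omega$ is the part of the target that a soft clipping at level $\Lambda$ removes. With $\Pi$ the orthogonal projection onto the kernel of the data matrix and $R$ the test error, Theorem 5.1 gives

$$x_{\rm ada}=x_{\rm GD}-\frac nm\,\Pi\omega+o\Big(\frac n{\sqrt m}\Big),\qquad R(x_{\rm ada})=\frac nm\Big(\sigma^2+\frac{\|\omega\|^2}{n}+o(1)\Big).$$

The error of GD is $\frac nm(\sigma^2+o(1))$. At this order the two methods agree for targets whose entries are small compared with $\Lambda$. For localized targets, Adagrad adds $\|\omega\|^2/n$ to the noise variance.

## 1.1 Outline

Chapter 2 reviews earlier work, and Chapter 3 collects facts about Gaussian matrices. Chapter 4 analyzes the trajectory. Its main steps show that the loss decays almost like $k^{-1/2}$ and that the large coordinates obey separate scalar equations, which we then solve. Chapter 5 derives the solution and its test error. Chapter 6 lists what remains open.

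# Chapter 2. Related Works

### Test Error of Interpolators

Hastie et al. [12] and Belkin et al. [4] compute the risk of the minimum $\ell_2$-norm solution. Amari et al. [1] extend the calculation to time-invariant preconditioners. They also show that an unlearnable part of the signal acts like label noise. Their analysis excludes adaptive methods. Barzilai and Shamir [3] bound the risk of minimum-norm interpolators for other norms, including $\ell_\infty$. In all these works the estimator solves a known optimization problem.

### Implicit Bias of Adaptive Methods

Wilson et al. [21] identify Adagrad's limit when some solution is proportional to $\operatorname{sign}(A^\top b)$, and they construct a data set on which it generalizes badly. Gunasekar et al. [11] show that Adagrad's bias depends on the step size and initialization. Shah et al. [18] split the solution into components inside and outside the span of the data. Ghane et al. [10] bound the distance to the GD solution for memoryless nonlinear preconditioners.

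The closest qualitative finding is by Warmuth et al. [20]. They solve continuous-time Adagrad on an overdetermined problem whose coordinates decouple exactly, and they observe that its path bends away from sparse targets. In their setting all the algorithms end at the same point. We know of no earlier formula for Adagrad's limit, or for its test error, on a random underdetermined design.

### Dynamics on Gaussian Matrices

State evolution describes general first-order methods for a bounded number of iterations [7]. Here the relevant number of iterations is about $(n/m)^2$, which can exceed $n$. We use Gaussian conditioning [5] only for an initial segment, in the form familiar from query lower bounds [6]. We also borrow the passage from sparse to approximately sparse vectors [14], Schur's test, and the positivity and maximum principles for completely monotone kernels [13].

# Chapter 3. Background

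## 3.1 Notation and Standard Tools

Until Section 5.2 we assume $n^{2/5}\le m=d-n=o(n)$ and write

$$p=d+1,\qquad \tau=(n/m)^2,\qquad N=\lceil\tau\log^3\tau\rceil .$$

Thus $\tau\to\infty$ and $\tau\le n^{6/5}$. The matrix $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries and columns $a_0,\dots,a_d$. We set $W=X^\top X$ and let $P$ be the orthogonal projection onto $\ker X$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $|u|_1=\sum_{j\ge1}|u_j|$, which omits coordinate $0$.

Statements about random objects hold with probability tending to one, and $o(\cdot)$ is meant in probability. Constants $c,C>0$ may depend on $\eta$, $\epsilon$ and the fixed parameters of a statement. They never depend on $n$, the target, the noise level or the iteration number.

We use four standard facts; see [19] for the first three, apart from the bound credited to [17].

* **(F1)** A $k\times l$ standard Gaussian matrix with $k\ge l$ has all singular values within $\sqrt l+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$. Its least singular value is at most $\delta(\sqrt k-\sqrt{l-1})$ with probability at most $(C\delta)^{k-l+1}+e^{-ck}$ [17].
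* **(F2)** Let $a\in\mathbb R^n$ be $N(0,I/n)$ or uniform on the sphere. If $0\preceq M\preceq I$ and $\operatorname{tr}M\le n\vartheta$, then $|a^\top Ma-\operatorname{tr}M/n|>u$ has probability at most $4\exp(-cn\min(u^2/\vartheta,u))$.
* **(F3)** A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates by more than $u$ from its mean, or from its median, with probability at most $2e^{-cnu^2}$.
* **(F4)** On a uniformly random subspace of $\mathbb R^d$ of codimension at least $\delta d$, we have $\|u\|_1\ge c_\delta\sqrt d\,\|u\|$ with probability tending to one [9].

## 3.2 Nearly Square Gaussian Matrices

**Lemma 3.1.** *We have $\|W\|\le5$, $XX^\top\succeq c\tau^{-1}I$ and $n^{-1}\operatorname{tr}(XX^\top)^{-1}=(1+o(1))\sqrt\tau$. Put*

$$y(t)=\frac{\sqrt t}n\operatorname{tr}(I+tXX^\top)^{-1},\qquad \tilde y(t)=\frac{\sqrt t}p\operatorname{tr}(I+tW)^{-1}.$$

*Then $y\le2$ on $[1,n^{3/2}]$ and $c\le\tilde y\le C$ on $[1,\tau]$. For each $\delta>0$ there is $t_0$ such that $y$ and $\tilde y$ are within $\delta$ of $1$ on $[t_0,\tau/t_0]$.*

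*Proof.* The first two claims follow from (F1). The third holds because each diagonal entry of $(XX^\top)^{-1}$ has the law of $n/\chi^2_{m+2}$.

Counting zero eigenvalues gives $\tilde y=(1+o(1))(y+\sqrt{t/\tau})$. The $j$th diagonal entry of $(I+tW)^{-1}$ is $1/(1+q_j)$, where $q_j=t\,a_j^\top(I+tX_{-j}X_{-j}^\top)^{-1}a_j$ and $X_{-j}$ omits column $j$. Apply (F2), rank-one interlacing, and a union bound over $j$ and a fine grid of $t\le n^{3/2}$. This gives

$$|q_j-\sqrt t\,y|\le \frac{\sqrt t\,y}{\log n}+\frac{Ct\log^2n}{n}.$$

Hence $\tilde y\cdot\big(t^{-1/2}+(1+o(1))y+o(1)\big)=1$, uniformly in $t$. The remaining claims follow from these two relations between $y$ and $\tilde y$. ∎

On vectors with small $\ell_1$-norm, these matrices act like scalars.

**Lemma 3.2.** *Fix $\delta>0$. Let $(M,\vartheta)$ be either $((I+tW)^{-1},t^{-1/2})$ with $1\le t\le\tau$, or $(P,\tau^{-1/2})$. Simultaneously for all these pairs and all $u\in\mathbb R^p$,*

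$$\Big|u^\top Mu-\frac{\operatorname{tr}M}p\|u\|^2\Big|\le\delta\vartheta\|u\|^2+C\,\frac{\log(2/\vartheta)}n\,|u|_1^2 .$$

*Proof.* Given its spectrum, $M$ is rotation invariant, and $\operatorname{tr}M\le Cn\vartheta$. Put $\Gamma=M-p^{-1}(\operatorname{tr}M)I$ and $k=\lfloor c'n\vartheta/\log(2/\vartheta)\rfloor$.

By (F2), a fixed unit vector satisfies $|u^\top\Gamma u|\le\delta\vartheta/8$ except with probability $4e^{-c\delta^2n\vartheta}$. Take $1/4$-nets on all supports of size $2k$. Together they have at most $\exp(Cc'\log(1/c')\,n\vartheta)$ points. Also $n\vartheta\ge n^{2/5}$, which allows a union bound over a fine grid of $t$. So for small $c'$, every $2k\times2k$ principal submatrix of $\Gamma$ has norm at most $\delta\vartheta/3$.

Split $u$ into blocks of $k$ entries in order of decreasing magnitude. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt k$. Therefore $|u^\top\Gamma u|\le\frac23\delta\vartheta(\|u\|^2+\|u\|_1^2/k)$. Finally, $\|u\|_1^2\le2|u|_1^2+2\|u\|^2$ and $k\to\infty$. ∎

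**Lemma 3.3.** *Consider the continuous functions $F$ on $[0,\infty)$ for which $(1+x)F(x)$ has a finite limit at infinity, with norm $\sup(1+x)|F(x)|$. The functions $L_a(x)=1/(1+ax)$, $a>0$, span a dense subspace. The functional $J(F)=\pi^{-1}\int_0^\infty F(x)x^{-1/2}dx$ is continuous, and $J(L_a)=a^{-1/2}$.*

*Proof.* With $z=x/(1+x)$ we have $(1+x)L_a(x)=1/(1+(a-1)z)$. Derivatives in $a$ at $a=1$ give every power of $z$, so Weierstrass's theorem applies. The claims about $J$ follow by integration. ∎

# Chapter 4. Algorithmic Behaviour of Adagrad Near the Threshold

## 4.1 The Setting of Study

Let $A\in\mathbb R^{n\times d}$ have independent $N(0,1/n)$ entries. Let $b=Ax^*+\xi$, with $x^*$ deterministic and $\xi\sim N(0,\sigma^2I)$ independent of $A$. We normalize the labels to unit variance:

$$\|x^*\|^2/n+\sigma^2=1 .$$

Both $x^*$ and $\sigma$ may vary with $n$. The excess test error is $R(x)=\|x-x^*\|^2/n$. Starting from $x_0=0$, Adagrad minimizes $\frac12\|Ax-b\|^2$ by

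$$x_{k+1,j}=x_{k,j}-\frac{g_{k,j}}{h_{k,j}},\qquad g_{k,j}=a_j^\top(Ax_k-b),\qquad h_{k,j}=\frac1\eta\Big(\epsilon+\sum_{l\le k}g_{l,j}^2\Big)^{1/2}.\tag{4.1}$$

The constants $\eta,\epsilon>0$ are fixed and satisfy $\sqrt\epsilon\ge10\eta$, so both may be arbitrarily small. This is the usual algorithm; the variant in [16, Chapter 5] adds $\epsilon$ again at every step. We write $x_{\rm ada}=\lim x_k$, $x_{\rm GD}=A^+b$, and

$$\kappa=\frac{\eta^2}d\sum_{j=1}^dh_{\infty,j}.$$

We treat the noise as one more feature whose weight is never updated. Write $\xi=\sigma\sqrt n\,a_0$ and $X=[a_0,A]$, and define

$$e_k=(-\sigma\sqrt n,\;x_k-x^*),\qquad r_k=Xe_k=Ax_k-b,\qquad g_k=X^\top r_k,\qquad v_k=e_{k+1}-e_k .$$

Then $\|e_0\|^2=n$ and $v_{k,0}=0$. Set $h_{k,0}=h_{-1,j}=\sqrt\epsilon/\eta\ge10$, and put

$$H_k=\operatorname{diag}(h_k),\qquad f_k=\tfrac12\|r_k\|^2,\qquad Q_k=v_k^\top H_kv_k .$$

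Note that $f_0=(\frac12+o(1))n$.

## 4.2 A Simple Scenario: A Fixed Preconditioner

This section is motivation and is not used in the proofs. Let $b=x_j^*a_j$, and suppose the weights were fixed at $h_j$ on coordinate $j$ and at $\bar h$ elsewhere. The limit would then minimize $\sum_i h_ix_i^2$ among all solutions.

Fitting the remainder $(x_j^*-x_j)a_j$ with the other features costs about $\bar h\frac nm(x_j^*-x_j)^2$. Hence $x_j\approx x_j^*/(1+h_jm/(\bar hn))$. Until $x_j$ moves appreciably, its gradient has magnitude about $|x_j^*|\sqrt{\bar h/(\pi k)}$. Summing the squares up to $k\approx\tau$ suggests $\eta h_j\approx|x_j^*|\sqrt{\bar h\log\tau/\pi}$, which leads to (1.1).

The difficulty is that Adagrad's other weights are unequal, change with time, and depend on $A$.

## 4.3 Convergence of Adagrad

**Lemma 4.1.** *For $k\ge0$ and $j\ge1$,*

$$\tfrac34Q_k\le f_k-f_{k+1}\le Q_k,\qquad Q_{k+1}+\|Xv_k\|^2\le Q_k,\tag{4.2}$$

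$$\eta^2(h_{k,j}-h_{k-1,j})\le h_{k,j}v_{k,j}^2,\qquad v_{k,j}^2\le2\eta^2\log(h_{k,j}/h_{k-1,j}).\tag{4.3}$$

*Moreover, $0\le2\eta^2\operatorname{tr}(H_\infty-H_{-1})-(f_0-f_\infty)\le2Q_0$.*

*Proof.* We have $f_k-f_{k+1}=Q_k-\frac12\|Xv_k\|^2$ and $\|Xv_k\|^2\le Q_k/2$. Expanding $g_{k+1}=g_k+Wv_k$ gives

$$Q_{k+1}+\|Xv_k\|^2+Z_{k+1}\le Q_k,\qquad Z_k=\sum_{j\ge1}g_{k,j}^2\big(h_{k-1,j}^{-1}-h_{k,j}^{-1}\big)\ge0 .$$

This proves (4.2). Dropping the index $j$, we have $v_k^2=\eta^2(1-h_{k-1}^2/h_k^2)$. This gives (4.3), and also

$$2\eta^2(h_k-h_{k-1})=h_kv_k^2+\eta^2(h_k-h_{k-1})^2/h_k .$$

Summed over $j$, the last term is at most $Z_k$ for $k\ge1$ and at most $Q_0$ for $k=0$. Now sum over $k$ and use $\sum_{k\ge0}(\|Xv_k\|^2+Z_{k+1})\le Q_0$. ∎

Together with Cauchy–Schwarz, the lemma gives

$$\operatorname{tr}H_\infty\le Cn,\qquad |g_k|_1^2\le CnQ_k,\qquad \|h_k\|^2\le Cn(k+1),\qquad Q_k\le \frac{Cf_{\lfloor k/2\rfloor}}{k+1}.\tag{4.4}$$

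**Lemma 4.2.** *For $1\le t\le\tau$ and all $k$,*

$$\|g_k\|^2\le Ct^{-1/2}f_k+C\sqrt t\log(2t)\,Q_k,\qquad \|g_k\|^2\le C\sqrt\tau\log\tau\;Q_k .\tag{4.5}$$

*Also $f_k\le n\exp(-ck/(\tau\log\tau))$. In particular, $x_k$ converges to a solution and $\sum_{k\ge N/2}\|v_k\|\le\sqrt n\,\tau^{-10}$.*

*Proof.* We have $g_k^\top(I+tW)^{-1}g_k\le2f_k/t$ and $Pg_k=0$. The lower bounds of Lemma 3.2, with (4.4), give (4.5). Lemma 3.1 and the upper bound of Lemma 3.2 then give

$$cf_k/\tau\le g_k^\top(I+\tau W)^{-1}g_k\le C\log\tau\;Q_k .$$

Combine this with (4.2). ∎

The next bound is weak, but it does not involve $\tau$. It starts the argument of Section 4.5.

**Lemma 4.3.** *For $2\le T\le\tau$, we have $f_T\le Cn/\log^2T$.*

*Proof.* Let $1\le s\le t/2$ with $t\le\tau$, and put $\Delta=f_s-f_{t+1}$. By (4.2), $Q_t\le C\Delta/t$. By (4.3),

$$x_{t,j}^2\le Cs\log h_{t,j}+Ct\log(h_{t,j}/h_{s,j}),\qquad \operatorname{tr}(H_t-H_s)\le C\Delta .$$

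For $h\ge h'\ge1$ we have $h\log(h/h')\le(h-h')(1+\log h)$ and $1+\log h\le2\log t+h/t^2$. With (4.4), this yields

$$\sum_jh_{t,j}x_{t,j}^2\le Ct\log t\,(\Delta+ns/t).$$

Now $2f_t=\langle g_t,e_0\rangle+\langle g_t,e_t-e_0\rangle$. The first term is at most $Cnt^{-1/5}$ by (4.5). Cauchy–Schwarz on the second gives

$$f_{t+1}\le C\sqrt{\log t}\,(\Delta+ns/t)+Cnt^{-1/5}.$$

We may assume that $T$ is large. Apply the last inequality with $(s,t+1)=(t_{i-1},t_i)$, where $t_i=\lceil\log^3T\rceil^i\lceil\sqrt T\rceil\le T$. With $L=C\sqrt{\log T}$ and $a=Cn\log^{-5/2}T$, we obtain

$$f_{t_i}-a\le\frac L{1+L}(f_{t_{i-1}}-a).$$

There are at least $c\log T/\log\log T$ such steps, and the claim follows. ∎

## 4.4 The Early Preconditioner Acts Like a Scalar

For an integer $K$ larger than a suitable constant, define

$$\bar H=\min(H_{K-1},K^2I),\qquad \bar h_K=\operatorname{tr}\bar H/p,\qquad D_k=H_k-\bar H,\qquad u_k=-g_k-\bar Hv_k,$$

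where the minimum is entrywise. For $k\ge K$ we have $D_k\succeq0$, and $u_k$ agrees with $D_kv_k$ outside coordinate $0$. Put $q_k=v_k^\top D_kv_k$. By (4.3) and (4.4), for $k\ge K$,

$$\operatorname{tr}D_k\le C(f_K+n/K),\qquad \langle u_k,v_k\rangle=q_k\le Q_k,\qquad |u_k|_1^2\le q_k\operatorname{tr}D_k .\tag{4.6}$$

For every $k$ we have $\|u_k\|\le CK^2\sqrt n$.

**Lemma 4.4.** *Simultaneously for $K_0\le K\le\tau^{1/100}$, where $K_0$ is a constant,*

$$\pm(\bar H-\bar h_KI)\preceq K^{-1}(I+K^{30}W).$$

*Proof.* We reveal $X$ in $K$ rounds. In round $l$, choose a unit vector $z_l\perp z_1,\dots,z_{l-1}$, as a function of the past, with $e_{l-1}\in\operatorname{span}(z_1,\dots,z_l)$. Reveal $Xz_l$. Write its component orthogonal to $y_1,\dots,y_{l-1}$ as $\alpha_ly_l$, with $\|y_l\|=1$ and $\alpha_l>0$. Then reveal $X^\top y_l=\alpha_lz_l+\gamma_l$.

By Gaussian conditioning, $n\alpha_l^2\sim\chi^2_{n-l+1}$. Given the past, $\gamma_l$ is Gaussian with covariance $I/n$ on the orthogonal complement of $z_1,\dots,z_l$. Let $\mathcal Z$ and $\mathcal Y$ be the final spans of the $z_l$ and the $y_l$. The revealed data determine $g_0,\dots,g_{K-1}$, and hence $\Gamma=\bar H-\bar h_KI$. Given these data, the block $Y:\mathcal Z^\perp\to\mathcal Y^\perp$ of $X$ has independent $N(0,1/n)$ entries. Each estimate below fails with probability at most $C\exp(-n^c)$, which permits a union bound over $K$.

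*The revealed block.* In our bases, $X:\mathcal Z\to\mathcal Y$ has matrix $\operatorname{diag}(\alpha_l)+U$, where $U_{il}=\langle\gamma_i,z_l\rangle$ is strictly upper triangular. We have $\alpha_l\ge1-n^{-1/3}$. The Gram matrix of the $\gamma_l$ is entrywise within $n^{-1/3}$ of $(p/n)I$. Thus $\|U\|\le1+o(1/K)$. Since $U$ is nilpotent, the Neumann series for the inverse has $K$ terms, and

$$\|w\|\le2K\|Xw\|\qquad(w\in\mathcal Z).$$

*The hidden block.* Put $\vartheta=K^{-10}$ and $\ell=\lceil\vartheta n\rceil$, so that $\ell\ge2(m+1)$ and $\ell\ge K$. Let $\mathcal E$ be spanned by the $\ell$ lowest eigenvectors of $Y^\top Y$. Delete $\ell$ columns of $Y$ and apply (F1) and interlacing. This shows that $\|Yw\|\ge c\vartheta\|w\|$ for $w\in\mathcal Z^\perp\cap\mathcal E^\perp$.

Given the revealed data, $\mathcal E$ is a uniformly random subspace of $\mathcal Z^\perp$. The matrix $\Gamma$ has trace zero and norm at most $K^2$, and $X^\top\mathcal Y$ has dimension at most $\ell$. By (F3) and a net, every $w\in\mathcal E$ satisfies

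$$|w^\top\Gamma w|\le CK^2\sqrt\vartheta\,\|w\|^2,\qquad \|\operatorname{proj}_{\mathcal Y}Xw\|\le C\sqrt\vartheta\,\|w\| .$$

*Combining the blocks.* Write any $w$ as $w_1+w_2+w_3$, with $w_1\in\mathcal E$, $w_2\in\mathcal Z^\perp\cap\mathcal E^\perp$ and $w_3\in\mathcal Z$. Projecting $Xw$ onto $\mathcal Y^\perp$ gives $\|w_2\|\le C\|Xw\|/\vartheta$. Projecting onto $\mathcal Y$ then gives $\|w_3\|\le CK(\sqrt\vartheta\|w\|+\|Xw\|/\vartheta)$. Therefore

$$|w^\top\Gamma w|\le|w_1^\top\Gamma w_1|+2K^2\|w\|\|w-w_1\|\le CK^{-2}\|w\|^2+CK^{13}\|w\|\|Xw\| .$$

For large $K$, this is at most $K^{-1}\|w\|^2+K^{29}\|Xw\|^2$. ∎

## 4.5 The Rate of Decay of the Loss

Let $V=\bar H^{-1/2}W\bar H^{-1/2}$, so that $0\preceq V\preceq I/2$. Write $\hat u=\bar H^{-1/2}u$. For a fixed $\beta\in(0,\frac12)$, define

$$w_k=(k+2)^{-\beta},\qquad F_k(\lambda)=1-\frac1{w_k}\sum_{l=-1}^{k-1}w_l\,\lambda(1-\lambda)^{k-1-l}.$$

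**Lemma 4.5.** *The functions $F_k$ are uniformly bounded on $[0,\frac12]$. Suppose that $K\le\tau^{1/100}$ exceeds a suitable constant and $K^{31}\le k\le\tau/K$. Then for all $u$,*

$$\hat u^\top F_k(V)\hat u\ge ck^{-1/2}\|u\|^2-C\,\frac{\log k}n\,|u|_1^2 .$$

*Proof.* Put $\chi(z)=(1-z)^{-\beta}-1$ and $F(x)=e^{-x}-x\int_0^1\chi(z)e^{-xz}dz$. We can rewrite

$$F_k(\lambda)=(1-\lambda)^{k+1}-\sum_{i=1}^{k+1}\chi\Big(\frac i{k+2}\Big)\lambda(1-\lambda)^{i-1}.$$

For bounded $x=k\lambda$, convergence of Riemann sums gives $F_k(\lambda)-F(x)\to0$ uniformly. For $x\ge1$, use $\chi(z)=\beta z+O(z^2)$ on $[0,\frac12]$ and the integrability of $\chi$. These show that both $F_k(\lambda)$ and $F(x)$ equal $-\beta/x+O(x^{-2})$. Hence

$$\sup_{0\le\lambda\le1/2}(1+k\lambda)\,|F_k(\lambda)-F(k\lambda)|\to0 .$$

Next,

$$\sqrt\pi\,J(F)=1-\frac12\int_0^1z^{-3/2}\chi(z)\,dz>0,$$

because the integral is strictly increasing in $\beta$ and equals $2$ at $\beta=\frac12$. By Lemma 3.3 there is a fixed finite combination $\tilde F=\sum c_iL_{a_i}$ with $J(\tilde F)>0$ and $F_k(\lambda)\ge\tilde F(k\lambda)$ for all large $k$.

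Now $\hat u^\top L_a(kV)\hat u=u^\top(\bar H+akW)^{-1}u$. By Lemma 4.4, this is within a factor $1\pm2/K$ of $u^\top(\bar h_KI+akW)^{-1}u$. Let $\delta>0$ be fixed and $K$ large. By Lemmas 3.1 and 3.2, the last expression differs from $J(L_a)(\bar h_Kk)^{-1/2}\|u\|^2$ by at most

$$\delta k^{-1/2}\|u\|^2+Cn^{-1}\log k\,|u|_1^2 .$$

Sum over $i$ and take $\delta$ small. ∎

**Proposition 4.6.** *For every fixed $\nu>0$ and all $k\ge0$,*

$$f_k\le Cn(k+1)^{-1/2+\nu},\qquad Q_k\le Cn(k+1)^{-3/2+\nu},\qquad \|h_k\|^2\le Cn\min(k+1,\tau)^{\nu}.$$

*Proof.* Let $\nu<1/4$, and let $t\le\tau^{1-\nu}$ exceed a large constant. Take $\beta=\frac12-\nu$, $K=\lceil t^{\nu/100}\rceil$ and $T=K^{31}$.

Since $\bar Hv_k=-We_k-u_k$, the vectors $\tilde e_k=\bar H^{1/2}e_k$ satisfy $\tilde e_{k+1}=(I-V)\tilde e_k-\hat u_k$. With the convention $\hat u_{-1}=-\tilde e_0$, we get

$$\tilde e_k=-\sum_{l=-1}^{k-1}(I-V)^{k-1-l}\hat u_l .\tag{4.7}$$

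Put $\Phi_i=V(I-V)^i\succeq0$. Pairing $\bar H^{1/2}v_k+\hat u_k=-V\tilde e_k$ with $\hat u_k$ gives

$$\langle u_k,v_k\rangle+\|\hat u_k\|^2=\sum_{l=-1}^{k-1}\hat u_k^\top\Phi_{k-1-l}\hat u_l .$$

Bound each summand by

$$\frac{w_l}{2w_k}\,\hat u_k^\top\Phi_{k-1-l}\hat u_k+\frac{w_k}{2w_l}\,\hat u_l^\top\Phi_{k-1-l}\hat u_l .$$

Divide by $w_k$, sum over $k\le t$, and use $\sum_i\Phi_i\preceq I$. The result is

$$\sum_{k=0}^t\frac1{w_k}\Big(2\langle u_k,v_k\rangle+\hat u_k^\top F_k(V)\hat u_k\Big)\le\|\tilde e_0\|^2\le K^2n .$$

The terms with $k<T$ have total magnitude at most $CK^{51}n$. For $T\le k\le t$, Lemma 4.3 and (4.6) give $|u_k|_1^2\le Cnq_k/\log^2t$. So the negative term in Lemma 4.5 is at most $q_k$, and

$$\sum_{k=T}^tk^\beta\big(q_k+k^{-1/2}\|u_k\|^2\big)\le Cnt^\nu .\tag{4.8}$$

We now return to the loss, using $\sqrt{2f_k}=\|V^{1/2}\tilde e_k\|$. For $i\ge1$ we have $\lambda(1-\lambda)^{2(i-1)}\le C/(i(1+i\lambda))$. For $T\le l\le t$ and $i\le t$, Lemma 3.2 gives

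$$\hat u_l^\top(I+iV)^{-1}\hat u_l\le u_l^\top(I+iW)^{-1}u_l\le Ci^{-1/2}\|u_l\|^2+Cq_l .$$

Thus, for $t/2\le k\le t$, (4.7) yields

$$\sqrt{f_k}\le CK^{33}\sqrt{n/t}+C\sum_{l=T}^{k-1}\Big((k-l)^{-3/4}\|u_l\|+(k-l)^{-1/2}\sqrt{q_l}\Big).$$

By Cauchy–Schwarz and (4.8), the square of the sum involving $q_l$ is at most $Cnt^{\nu-\beta}\log t$. By Young's inequality, the squares of the sums involving $u_l$ add up, over $k\le t$, to at most

$$Ct^{1/2}\sum_{l=T}^t\|u_l\|^2\le Cnt^{1-\beta+\nu}.$$

Since $f_k$ decreases, we conclude that $f_t\le Cnt^{-1/2+3\nu}$.

Monotonicity extends this bound to $t\le N$, with $4\nu$ in place of $3\nu$. Lemma 4.2 covers $t>N$. The bound on $Q_k$ follows from (4.4). Then (4.5) gives $\|g_k\|^2\le Cn(k+1)^{-1+5\nu}$, and summing this, with Lemma 4.2 for $k>N$, bounds $\|h_k\|^2$. Finally, rename $\nu$. ∎

Let $\bar h$ be $\operatorname{tr}H_\infty/p$, rounded up to a multiple of $1/n$. Then $10\le\bar h\le C$ and $\eta^2\bar h=(1+o(1))\kappa$. For $k\ge K$, the proposition and (4.6) give

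$$\operatorname{tr}D_k\le CnK^{-1/3},\qquad |\bar h-\bar h_K|\le CK^{-1/3}.\tag{4.9}$$

## 4.6 The Large Coordinates Decouple

Define

$$\psi_k=\frac1n\operatorname{tr}(I-XX^\top/\bar h)^k,\qquad \Psi=\sum_{k\ge0}\psi_k .$$

The sequence $\psi_k$ decreases from $\psi_0=1$. By Lemma 3.1,

$$\psi_k\le C(k+1)^{-1/2}\quad(k\le N),\qquad \Psi=(1+o(1))\,\bar h\sqrt\tau .$$

Approximate $e^{-x}$ by Lemma 3.3, and note that $J(e^{-x})=\pi^{-1/2}$. Lemma 3.1 then also gives

$$\psi_k=(1+o(1))\sqrt{\bar h/(\pi k)}\qquad(k\to\infty,\ k/\tau\to0).\tag{4.10}$$

Fix $0<\alpha\le10^{-5}$ and set

$$S=\{0\}\cup\{j\ge1:\max(h_{\infty,j},|x_j^*|)\ge\tau^{1/2-\alpha}\}.$$

Proposition 4.6, (4.3) and the inequality $\log h\le\log\tau+h^2/\tau^2$ give

$$|S|\le1+n\tau^{-1+3\alpha},\qquad \sum_k\|v_{k,S}\|^2\le n\tau^{-1+4\alpha}.\tag{4.11}$$

**Proposition 4.7.** *For $0\le k\le N$,*

$$g_{k,S}=\psi_ke_{0,S}+\sum_{l<k}\psi_{k-1-l}v_{l,S}+\rho_k,\tag{4.12}$$

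*where $\sum_{k=T}^N\|\rho_k\|^2\le Cn(T+1)^{-1/2000}$ for all $0\le T\le N$.*

*Proof.* Let $B=X_{S^c}$, $E=I-BB^\top/\bar h$ and $M_i=X_S^\top E^iX_S$. For a unit vector $z\in\mathbb R^S$, let $\phi_i=B^\top E^iX_Sz$, extended by zero on $S$.

*Step 1: uniform estimates.* First regard $S$ and $\bar h$ as deterministic, with $0\in S$ and $|S|\le1+n\tau^{-0.9}$. Then $X_S$ is independent of $B$. Interlacing gives $|n^{-1}\operatorname{tr}E^i-\psi_i|\le|S|/n$. By (F2) and a net, for $i\le N$,

$$\|M_i-\psi_iI\|\le C\tau^{-1/10}(i+1)^{-1/2}.\tag{4.13}$$

For $r=1,2$ we have $(BB^\top)^rE^{2i}\preceq C(i+1)^{-r}E^i$. Hence

$$\|\phi_i\|\le C(i+1)^{-3/4},\qquad \|X\phi_i\|\le C(i+1)^{-5/4}.$$

The range of $B^\top E^iX_S$ is a rotation-invariant random subspace of dimension at most $|S|$. A uniform unit vector has $\ell_6$-norm at most $Cn^{-1/3}$ with probability at least $1/2$. Apply (F3) to the distance from this $\ell_6$-ball, on a net of mesh $\tau^{-0.4}/2$. For every $z$ we obtain a decomposition

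$$\phi_i=\phi'+\phi'',\qquad \|\phi'\|_6\le Cn^{-1/3}\|\phi_i\|,\qquad \|\phi''\|\le\tau^{-0.4}\|\phi_i\|,$$

with both parts supported on $S^c$.

At each net point, these estimates fail with probability at most $C\exp(-cn\tau^{-0.8})$. The number of choices of $S$, $\bar h$, $i$ and net point is at most $\exp(Cn\tau^{-0.9}\log\tau+C\log n)$. Since $n\tau^{-0.8}\ge n^{1/25}$, the estimates hold for all choices at once. In particular, they hold for the actual $S$ and $\bar h$.

Take $\nu=10^{-5}$ and $k\ge1$, and let $0\preceq D\preceq H_k$ be diagonal. Its entries on $S^c$ are at most $\sqrt\tau$, and their $\ell_{3/2}$-norm is at most $(\operatorname{tr}D)^{1/3}\|h_k\|^{2/3}$. Hölder's inequality and Proposition 4.6 give

$$\phi_i^\top D\phi_i\le C\big((k^\nu\operatorname{tr}D/n)^{1/3}+\tau^{-0.3}\big)\|\phi_i\|^2 .\tag{4.14}$$

*Step 2: expansion of the residual.* Since $B^\top r_l=-(H_lv_l)_{S^c}$, we have

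$$r_{l+1}=Er_l+X_Sv_{l,S}-\bar h^{-1}B\big((H_l-\bar hI)v_l\big)_{S^c}.$$

Iterating gives

$$z^\top g_{k,S}=z^\top M_ke_{0,S}+\sum_{l<k}z^\top M_{k-1-l}v_{l,S}+\langle\phi_k,e_0\rangle-\frac1{\bar h}\sum_{l<k}\langle\phi_{k-1-l},(H_l-\bar hI)v_l\rangle .\tag{4.15}$$

The third term is at most $C\sqrt n\,(k+1)^{-3/4}$.

*Step 3: the last sum.* Put $\beta_l=\sqrt n\,(k-l)^{-3/4}(l+1)^{-3/4}$, so that $\sum_l\beta_l\le C\sqrt{n/k}$. By (4.14) with $D=H_l$ and Proposition 4.6, the $l$th summand is at most $Ck^\nu\beta_l$. This suffices for bounded $k$. It also shows that the indices with $\min(l+1,k-l)\le k^{3/4}$ contribute at most $C\sqrt n\,k^{\nu-9/16}$.

For the remaining indices, take $K=\lceil k^{1/200}\rceil$ and write

$$H_l-\bar hI=D_l+(\bar h_K-\bar h)I+(\bar H-\bar h_KI).$$

By (4.9) and (4.14), the first two parts contribute at most $Ck^\nu K^{-1/18}\beta_l$. Write $\phi=\phi_{k-1-l}$. By Lemma 4.4, the third part contributes at most

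$$K^{-1}\big(\|\phi\|+K^{15}\|X\phi\|\big)\big(\|v_l\|+K^{15}\|Xv_l\|\big)\le Ck^\nu K^{-1}\beta_l+CK^{14}(k-l)^{-3/4}\|Xv_l\| .$$

By (4.2), $\sum_{l\ge l_0}\|Xv_l\|^2\le Q_{l_0}$. Take $l_0=\lfloor k^{3/4}\rfloor$ and apply Cauchy–Schwarz. The last terms then sum to at most $C\sqrt n\,K^{14}k^{\nu-3/4}$. Altogether, the last two terms of (4.15) are at most $C\sqrt n\,(k+1)^{-1/2-1/4000}$, uniformly in $z$.

*Step 4: replacing $M_i$ by $\psi_iI$.* By (4.11), (4.13) and Young's inequality, the squared errors made in this replacement sum, over $k\le N$, to at most

$$C\tau^{-1/5}\big(n\log N+Nn\tau^{-1+4\alpha}\big)\le n\tau^{-1/10}.$$

Combining Steps 3 and 4 proves the proposition. ∎

## 4.7 Adagrad Clips the Large Coordinates

Let $G=\sum_{k=0}^Ng_k$ and $\tilde\omega=(\sigma\sqrt n,\omega)$, with $\omega$ as in (1.1). Note that $\Lambda=\sqrt{\pi\kappa\tau/\log\tau}$ and $c\le\kappa\le C$.

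**Proposition 4.8.** *We have $\|G+\Psi\tilde\omega\|=o(\sqrt{n\tau})$. Also $\|(e_\infty+\tilde\omega)_I\|=o(\sqrt n)$, where $I=\{j\ge1:|x_j^*|\ge\Lambda/\log(n/m)\}$.*

*Proof.* Let $T=\lceil\tau^{1-20\alpha}\rceil$. Proposition 4.7 gives $\sum_{T/2\le k\le N}\|\rho_k\|^2\le Cn\tau^{-16\alpha}$, and therefore $\sum_{k\le N}\|\rho_k\|=o(\sqrt{n\tau})$.

Now sum (4.12) over $k$. By Lemma 3.1, $\sum_{i\ge N/2}\psi_i\le\Psi\tau^{-10}$. By Lemma 4.2, the steps after time $N/2$ can be neglected. Hence

$$\|G_S-\Psi e_{N+1,S}\|=o(\sqrt{n\tau}).\tag{4.16}$$

*Step 1: the scalar equation.* Fix $j\in S\setminus\{0\}$ and suppress it from the notation. Thus $e_0=-x_j^*$. Put

$$\rho_k'=\rho_k+\sum_{l<\min(k,T)}\psi_{k-1-l}v_l,\qquad z_k=\psi_ke_0+\rho_k' .$$

Then $g_k=z_k+\sum_{T\le l<k}\psi_{k-1-l}v_l$. Write $\|\cdot\|_{[a,b]}$ for the $\ell_2$-norm over a range of times, and set

$$\zeta=\tau^{1/2-9\alpha}+\sum_{k<T}|v_k|+\|\rho\|_{[T/2,N]}+\|\rho'\|_{[T/2,N]},\qquad \zeta'=\tau^{7\alpha}\zeta+\frac{\|\rho'\|_{[0,N]}}{(\log\tau)^{1/4}} .$$

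By (4.11) and Young's inequality, $\sum_j\zeta_j^2\le Cn\tau^{-15\alpha}$ and $\sum_j\|\rho'_{\cdot,j}\|^2_{[0,N]}\le Cn$. Call a family indexed by $j$ *negligible* if its squares sum to $o(n)$. In particular, $\zeta'$ is negligible.

*Step 2: an energy inequality.* We claim that

$$\frac9{10}\sum_{k=T}^Nh_kv_k^2+\frac\Psi{4N}(e_{N+1}-e_T)^2\le\|z\|_{[T,N]}\|v\|_{[T,N]} .\tag{4.17}$$

The number $\psi_i$ is the average of $\vartheta^i$ over the eigenvalues $\vartheta\in[\frac12,1-c/\tau]$ of $I-XX^\top/\bar h$. For one such $\vartheta$, let $Y_T=0$ and $Y_{k+1}=\vartheta Y_k+v_k$. With all sums over $T\le k\le N$,

$$2\vartheta\sum v_kY_k+\sum v_k^2=Y_{N+1}^2+(1-\vartheta^2)\sum Y_k^2,\qquad \sum v_k=Y_{N+1}+(1-\vartheta)\sum Y_k .$$

Since $(1-\vartheta)N\ge1$, Cauchy–Schwarz gives

$$\sum v_kY_k\ge\frac{(\sum v_k)^2}{4(1-\vartheta)N}-\sum v_k^2 .$$

Average over $\vartheta$, and use $v_kg_k=-h_kv_k^2$ and $h_k\ge10$. This proves (4.17).

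*Step 3: coordinates with $h_{T-1}<\tau^{1/2-6\alpha}$.* For $k<T$ we have $g_k=\psi_ke_0+\rho_k'$. By (4.10), $\sum_{T/2\le k<T}\psi_k^2\ge c$. Hence $|e_0|\le C\tau^{3\alpha}\zeta$, and so $\|z\|_{[T,N]}\le C\tau^{3\alpha}\zeta\sqrt{\log\tau}$. Summing (4.17) over these coordinates and using (4.11) gives

$$\sum_j(e_{N+1,j}-e_{T,j})^2\le Cn\tau^{-5\alpha/2}\log^4\tau .$$

Also $|e_T-e_0|\le\zeta$ and $|\omega_j|\le|e_0|$. So $e_{N+1}$ and $\omega$ are both negligible on these coordinates.

*Step 4: a maximum principle for the other coordinates.* Summation by parts in (4.12) gives

$$e_{k+1}=\Big(1-\frac1{h_k}\Big)e_k+\frac1{h_k}\sum_{l<k}(\psi_{k-1-l}-\psi_{k-l})\,e_l-\frac{\rho_k}{h_k}.$$

The coefficients of $e_0,\dots,e_k$ are nonnegative and sum to at most one. Since now $h_{T-1}\ge\tau^{1/2-6\alpha}$, we obtain

$$\max_{k\le N+1}|e_k|\le|e_0|+\zeta+\sqrt N\,\zeta/h_{T-1}\le|e_0|+\zeta' .$$

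So on the coordinates with $|e_0|\le\zeta'$, both $e_{N+1}$ and $\omega$ are again negligible.

*Step 5: the coordinates with $|e_0|>\zeta'$.* Here $\max_{k\le N+1}|e_k|\le2|e_0|$, $\zeta=o(|e_0|)$, and $\|\rho'\|_{[0,N]}\le|e_0|(\log\tau)^{1/4}$. By (4.10),

$$\eta h_{T-1}=(1+o(1))\,|e_0|\sqrt{\bar h\log T/\pi}.$$

Therefore $h_{T-1}=(1+O(\alpha))\Psi|e_0|/\Lambda$. In this step the implied constants do not depend on $\alpha$.

Since $\log(N/T)\le21\alpha\log\tau$, we have $\|z\|_{[T,N]}^2\le C\alpha e_0^2\log\tau$. By (4.3) and (4.17),

$$h_N-h_{T-1}\le\eta^{-2}\sum_{k=T}^Nh_kv_k^2\le \frac{C\|z\|_{[T,N]}^2}{h_{T-1}}\le C\alpha\,h_{T-1}.$$

Use $\sum_{k<T}|v_k|\le\zeta$ before time $T$, and summation by parts afterwards. This gives

$$-G_j=\sum_{k=0}^Nh_kv_k=\Psi\,\frac{|e_0|}\Lambda\big(e_{N+1}-e_0+O(\alpha|e_0|)\big).$$

Compare this with (4.16) and solve for $e_{N+1}$. Up to a negligible family,

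$$e_{N+1}=\frac{e_0|e_0|}{\Lambda+|e_0|}+O(\alpha|e_0|)=-\omega_j+O(\alpha|x_j^*|).$$

*Step 6: conclusion.* Coordinate $0$ satisfies $e_{N+1,0}=-\tilde\omega_0$ exactly. Thus

$$\|(e_{N+1}+\tilde\omega)_S\|\le(C\alpha+o(1))\sqrt n .$$

Outside $S$ we have $\|\tilde\omega_{S^c}\|\le\sqrt n\,\tau^{1/2-\alpha}/\Lambda=o(\sqrt n)$. Proposition 4.6 with $\nu<\alpha/4$ gives

$$\|G_{S^c}\|\le\sum_{k\le N}\sqrt{\tau^{1/2-\alpha}Q_k}=o(\sqrt{n\tau}).$$

Together with (4.16), this gives $\|G+\Psi\tilde\omega\|\le(C\alpha+o(1))\sqrt{n\tau}$. Moreover, $I\subset S$ and $\|e_\infty-e_{N+1}\|=o(\sqrt n)$. The two quantities in the statement do not depend on $\alpha$, so we may let $\alpha\to0$. ∎

# Chapter 5. The Solution and Its Generalization

## 5.1 Near the Interpolation Threshold

**Theorem 5.1.** *Consider the Gaussian model and the algorithm of Section 4.1, with fixed $\eta,\epsilon>0$ satisfying $\sqrt\epsilon\ge10\eta$. Let $n\to\infty$ with $n^{2/5}\le m=d-n=o(n)$. For every sequence of targets and noise levels with $\|x^*\|^2/n+\sigma^2=1$, Adagrad converges to a solution with probability tending to one. With $\Lambda$ and $\omega$ as in (1.1), the following hold.*

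1. *The mean accumulator satisfies $\frac14-o(1)\le\kappa-\eta\sqrt\epsilon\le\frac14+3\eta+o(1)$.*

2. *The large coefficients are softly clipped:*
$$\sum_{j:\,|x_j^*|\ge\Lambda/\log(n/m)}\Big(x_{{\rm ada},j}-\frac{x_j^*}{1+|x_j^*|/\Lambda}\Big)^2=o(n).$$

3. *With $\Pi$ the orthogonal projection onto $\ker A$,*
$$\Big\|x_{\rm ada}-x_{\rm GD}+\frac nm\,\Pi\omega\Big\|=o\Big(\frac n{\sqrt m}\Big).$$

4. *The test error is*
$$R(x_{\rm ada})=\frac nm\Big(\sigma^2+\frac{\|\omega\|^2}n+o(1)\Big).$$

*Proof.* Convergence is Lemma 4.2. Part 1 follows from the last claim of Lemma 4.1, since $f_\infty=0$, $f_0=(\frac12+o(1))n$ and $Q_0\le\eta|g_0|_1\le3\eta n$. Part 2 is the second claim of Proposition 4.8.

For the rest, take $K=\lfloor\tau^{1/100}\rfloor$ and $\nu=10^{-4}$, and put

$$U=\sum_{k=0}^Nu_k=-G-\bar H(e_{N+1}-e_0).$$

Proposition 4.6 gives $\|e_\infty\|+\|e_{N+1}\|\le C\sqrt n\,\tau^{1/4+\nu}$. Since $\|\bar H\|\le K^2$, Proposition 4.8 yields $\|U-\Psi\tilde\omega\|=o(\sqrt{n\tau})$. By (4.6) and (4.9),

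$$|U|_1\le CnK^3+\sum_{k=K}^N\sqrt{Q_k\operatorname{tr}D_k}\le n\tau^{1/4-1/1000}.$$

Also $|\tilde\omega|_1\le n/\Lambda$, so $|\Psi\tilde\omega|_1\le Cn\sqrt{\log\tau}$. Apply Lemma 3.2 with $M=P$ to the vectors $U-\Psi\tilde\omega$ and $\tilde\omega$. We obtain

$$\|P(U-\Psi\tilde\omega)\|=o(\sqrt n\,\tau^{1/4}),\qquad \|P\tilde\omega\|^2=\tau^{-1/2}\big(\|\tilde\omega\|^2+o(n)\big).$$

Every gradient lies in the row space of $X$, so $PG=0$. Since $Xe_\infty=0$, we have $Pe_\infty=e_\infty$. Lemma 4.4 and (4.9) give $\|P(\bar H-\bar hI)P\|\le CK^{-1/3}$. Hence

$$\|PU+\bar he_\infty\|\le CK^{-1/3}\|e_\infty\|+CK^2\sqrt n=o(\sqrt n\,\tau^{1/4}).$$

Using $\Psi=(1+o(1))\bar h\sqrt\tau$, we arrive at

$$\|e_\infty+\sqrt\tau\,P\tilde\omega\|=o(\sqrt n\,\tau^{1/4}).\tag{5.1}$$

Thus $\|e_\infty\|^2=\sqrt\tau\,(n\sigma^2+\|\omega\|^2+o(n))$. Part 4 follows because $nR(x_{\rm ada})=\|e_\infty\|^2-n\sigma^2$.

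For Part 3, project (5.1) onto $\{0\}\times\ker A$, which is a subspace of $\ker X$. Then use

$$x_{\rm ada}-x_{\rm GD}=\Pi x_{\rm ada}=\Pi(x_{\rm ada}-x^*)+\Pi x^*,\qquad \|\Pi x^*\|\le\sqrt n .\qquad ∎$$

For comparison, the known error of GD is [4, 12]

$$R(x_{\rm GD})=(1+o(1))\Big((1-\sigma^2)\frac md+\sigma^2\frac nm\Big).$$

So the two test errors differ by $o(n/m)$ exactly when $\|\omega\|^2=o(n)$. Equivalently, for every fixed $\delta>0$, the entries of $x^*$ of magnitude above $\delta\Lambda$ must carry a vanishing share of the label variance.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\sigma=0$. Let $x^*$ have $s=o(n)$ nonzero entries, each of magnitude $\sqrt{n/s}$. Suppose that $m\asymp\sqrt{ns/\log(n/s)}$, and put $\mu=m\sqrt{\log(n/s)/(\pi\kappa ns)}$. Then*

$$R(x_{\rm ada})=(1+o(1))\,\frac\mu{(1+\mu)^2}\sqrt{\frac{n\log(n/s)}{\pi\kappa s}}\to\infty,\qquad R(x_{\rm GD})=(1+o(1))\frac mn\to0 .$$

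*Proof.* Here $2\log(n/m)=(1+o(1))\log(n/s)$, so $\sqrt{n/s}/\Lambda=(1+o(1))\mu$. Hence $\|\omega\|^2/n=(1+o(1))\mu^2/(1+\mu)^2$. Apply Part 4. ∎

Within this window the error rises and then falls, with its maximum at $\mu=1$. For $s=1$ and small $\eta$ and $\epsilon$, the peak lies near $d-n=\frac12\sqrt{\pi n/\log n}$. Its height is near $\frac12\sqrt{n\log n/\pi}$. At the peak, Adagrad recovers half of the true coefficient and interpolates the other half with irrelevant features.

## 5.2 Away From the Threshold

At a fixed aspect ratio, a shorter argument gives a lower bound.

**Theorem 5.3.** *Consider the model and algorithm of Section 4.1 with $d/n\to\gamma\in(1,\infty)$, and with fixed $\eta,\epsilon$ satisfying $\sqrt\epsilon\ge2(1+\sqrt\gamma)^2\eta$. If $x^*$ has $s=o(n)$ nonzero entries, then*

$$R(x_{\rm ada})\ge1-\sigma^2+\frac1{\gamma-1}-o(1).$$

*Proof.* By (F1), $\|A\|^2\le\sqrt\epsilon/\eta$. So $f_k-f_{k+1}\ge Q_k/2$, and (4.3) gives $\operatorname{tr}H_\infty\le Cn$. Apply (F4) to the row space of $A$, and (F1) to its least singular value. We get

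$$Q_k\ge|g_k|_1^2/\operatorname{tr}H_k\ge cf_k .$$

Thus $\|x_{\rm ada}-x_k\|\le C\sqrt n\,e^{-ck}$.

Each step changes each coordinate by at most $\eta$. On the support $I$ of $x^*$, therefore,

$$\|x_{{\rm ada},I}\|\le\eta k\sqrt s+C\sqrt n\,e^{-ck}.$$

This is $o(\sqrt n)$ if we choose $k=\lceil(n/s)^{1/4}\rceil$, and it is trivially so when $s=0$.

The matrix $B=A_{I^c}$ is independent of $b\sim N(0,I_n)$, and $Bx_{{\rm ada},I^c}=b-A_Ix_{{\rm ada},I}$. By (F1), $\|B^+\|\le C$. Hence $\|x_{{\rm ada},I^c}\|\ge\|B^+b\|-o(\sqrt n)$. Finally, $\|B^+b\|^2$ has the law of $n\chi^2_n/\chi^2_{d-s-n+1}$, and so equals $(1+o(1))n/(\gamma-1)$. Adding the errors on $I$ and $I^c$ proves the bound. ∎

The zero vector has error $1-\sigma^2$. On noiseless data, GD has limiting error $(\gamma-1)/\gamma$, while Adagrad's error is asymptotically at least the reciprocal $\gamma/(\gamma-1)$.

# Chapter 6. Conclusion

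For isotropic Gaussian data with $n^{2/5}\le d-n=o(n)$ and a fixed step size $\eta\le\sqrt\epsilon/10$, we determined Adagrad's solution and test error to leading order. The diffusion observed in [16] takes the form of a soft clipping of the target. Its cost equals that of adding the clipped-off signal to the label noise.

Several questions remain open. The error term in Theorem 5.1 is additive, so for noiseless diffuse targets it gives only $R=o(n/m)$. It does not say whether Adagrad gains a lower-order advantage over GD on such targets. We located $\kappa$ only within an interval of length $3\eta$, and at fixed $d/n$ we proved only a lower bound. Correlated features, large steps, mini-batches and Adam are not covered.
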